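# Bracketing Metric Entropy Rates for Weighted Besov Classes: A Short Proof by Sampling and Counting

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the entropy theorem of Nickl and Pötscher (J. Theor. Probab. **20**, 177–199, 2007) for bounded subsets of the weighted Besov space $\mathsf B^s_{pq}(\mathbb R^d,\langle x\rangle^\beta)$, where $1\le p,q\le\infty$, $s>d/p$ and $\beta\in\mathbb R$. Let $\gamma>0$, $\gamma\ne s-d/p$, and $1\le r\le\infty$. The theorem bounds the $\mathcal L^r(\mu)$-bracketing metric entropy by a multiple of $\varepsilon^{-d/\min(s,\gamma+d/p)}$ whenever $\langle x\rangle^{\gamma-\beta}\in\mathcal L^r(\mu)$. If $\gamma=\beta$, the sup-norm metric entropy obeys the same bound. The proof rounds the samples of each dyadic frequency band and counts the resulting integer sequences with one product formula. It uses no wavelets, embedding theorems, operator ideals or previously known entropy estimates.

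**Keywords** Metric entropy with bracketing · Weighted Besov spaces · Band-limited functions · Lattice point counting · Donsker class

## 1 Introduction

Many limit theorems for empirical processes require a bound on the bracketing metric entropy of the indexing class; see, e.g., Ossiander [18]. For smooth functions on a bounded domain, such bounds go back to Kolmogorov and Tihomirov [10] and Birman and Solomyak [2]. On $\mathbb R^d$, behavior at infinity competes with smoothness in determining the rate. Van der Vaart [21] treated classes of Lipschitz type, and Nickl and Pötscher [17, Theorem 1] treated polynomially weighted Besov spaces.

The proof in [17] imports its central estimate from Haroske and Triebel [7, 8], who determined the entropy numbers of embeddings between weighted Besov spaces. The most economical route to that estimate known to us is the sequence space method of Kühn, Leopold, Sickel and Skrzypczak [14, 15]; see also Kühn [13]. It has four ingredients:

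- a wavelet characterization of the spaces;
- a decomposition into finite-dimensional blocks indexed by frequency and by distance from the origin;
- Schütt's estimates [20] for the entropy numbers of $\ell_p^n\to\ell_q^n$, whose proof combines volume and combinatorial arguments (see [11]);
- quasi-norms of operator ideals, used to reassemble the blocks.

That method gives more than is needed here, including lower bounds and general Besov target spaces.

The present paper proves Theorem 1 of [17], with its hypotheses and conclusions unchanged, without these ingredients. We round the values of a band-limited function at the integer points, using a step that grows polynomially with the distance from the origin. The number of possible outcomes is bounded by an exponential sum that factors over the points. Since every point carries its own weight in this product, there are no spatial blocks and no separate treatment of large and small coefficients. A Besov function is a sum of dilated band-limited functions, so it then remains only to sum geometric series. The tools are Hölder's inequality and elementary Fourier analysis, up to Poisson's summation formula.

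Each of these devices has a history. Quantized samples were used for band-limited classes in [10], and quantized expansion coefficients for Besov balls on bounded domains by Birgé and Massart [1] and Kerkyacharian and Picard [9]. Our sampling lemma is a classical statement of Plancherel–Pólya type [19], which Frazier and Jawerth [6] applied to dyadic frequency bands. Bounding a count by a generating function is familiar from the theory of partitions and, for lattice points in balls, from [5, 16]. The entropy rate for diagonal operators that is implicit in our count is known; see Carl [3] and Kühn [12]. The use of different exponents above and below a threshold frequency parallels the operator ideal arguments in [4, 14, 15]. Our contribution is to combine these ideas into a proof that needs nothing else.

Section 2 fixes notation. Section 3 contains the theorem and its proof, and Sect. 4 records the resulting central limit theorem. The estimate for a single frequency band is proved in the Appendix.

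## 2 Besov Spaces: Notation and Dyadic Decomposition

Let $\|x\|$ be the Euclidean norm on $\mathbb R^d$ and put $\langle x\rangle=(1+\|x\|^2)^{1/2}$. We write $\|\cdot\|_p$ for the $\mathcal L^p$-norm with respect to Lebesgue measure, and $\|\cdot\|_{r,\mu}$ for the $\mathcal L^r$-norm with respect to a nonnegative Borel measure $\mu$, which need not be finite or $\sigma$-finite. As usual, $1/\infty=0$. The space $\mathsf{UC}_0(\mathbb R^d)$ consists of the real continuous functions that vanish at infinity. These are uniformly continuous, and the space is complete in the sup-norm. For $\theta>0$ set
$$\|h\|_{(\theta)}=\sup_{x\in\mathbb R^d}|h(x)|\langle x\rangle^{-\theta}.$$

The Fourier transform is $\hat u(\xi)=\int u(x)e^{-ix\cdot\xi}\,dx$, extended to tempered distributions. The *spectrum* of $u$ is the support of $\hat u$. Fix a $C^\infty$-function $\varphi_0$, possibly complex-valued, that equals $1$ for $\|\xi\|\le1$ and $0$ for $\|\xi\|\ge3/2$. For $k\ge1$ put $\varphi_k(\xi)=\varphi_0(2^{-k}\xi)-\varphi_0(2^{-k+1}\xi)$. For $g\in\mathcal L^p$ and $k\ge 0$, let $g_k$ be the continuous function with $\hat g_k=\varphi_k\hat g$.

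**Definition 1** Let $1\le p,q\le\infty$, $s>d/p$ and $\beta\in\mathbb R$. As in [17], the space $\mathsf B^s_{pq}(\mathbb R^d,\langle x\rangle^\beta)$ consists of the real functions $f$ for which $g=f\langle x\rangle^\beta$ is bounded, continuous and in $\mathcal L^p$, and for which the norm
$$\big\|\big(2^{ks}\|g_k\|_p\big)_{k\ge0}\big\|_{\ell^q}$$
is finite.

Throughout, $\sigma=s-d/p>0$. Let $\mathcal E_p$ be the set of real continuous functions $h$ with $\|h\|_p\le1$ and spectrum in $\{\|\xi\|\le3/2\}$. We use only the following property of Besov spaces. If $f$ has norm at most one, then
$$g(x)=\sum_{k=0}^\infty2^{-k\sigma}h_k(2^kx)\quad\text{for all }x,\qquad\text{where } h_k(x):=2^{k\sigma}\operatorname{Re}g_k(2^{-k}x)\ \text{ belongs to }\mathcal E_p. \tag{1}$$

To verify this, note that $g_k$ and its complex conjugate have spectrum in $\{\|\xi\|\le\frac32 2^k\}$, and that $\|h_k\|_p\le2^{k\sigma}2^{kd/p}2^{-ks}=1$. Thus $h_k\in\mathcal E_p$. If $\hat\kappa=\varphi_0$, then $\int\kappa=1$, and dominated convergence gives
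$$\sum_{k=0}^Jg_k(x)=\int g(x-2^{-J}y)\kappa(y)\,dy\longrightarrow g(x)\qquad(J\to\infty).$$
Taking real parts yields (1).

## 3 Sup-Norm and Bracketing Entropy Bounds

**Definition 2** The *metric entropy* $H(\varepsilon,\mathcal F,\|\cdot\|_X)$ of a subset $\mathcal F$ of a normed space $X$ is the logarithm of the least number of closed balls of radius $\varepsilon$ that cover $\mathcal F$. For real Borel functions $l,u$, the *bracket* $[l,u]$ consists of the Borel functions $f$ with $l\le f\le u$ everywhere, and its *size* is $\|u-l\|_{r,\mu}$. The *bracketing metric entropy* $H_{[]}(\varepsilon,\mathcal F,\|\cdot\|_{r,\mu})$ is the logarithm of the least number of brackets of size at most $\varepsilon$ that cover $\mathcal F$.

The notation $a(\varepsilon)\lesssim b(\varepsilon)$ means that $a(\varepsilon)\le Cb(\varepsilon)$ for *all* $\varepsilon>0$, with $C$ independent of $\varepsilon$.

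### 3.1 The Main Theorem

**Theorem 1** (Nickl and Pötscher [17]) *Let $1\le p,q\le\infty$, $\beta\in\mathbb R$ and $s>d/p$, and let $\mathcal F$ be a non-empty bounded subset of $\mathsf B^s_{pq}(\mathbb R^d,\langle x\rangle^\beta)$.*

1. *If $\beta>0$, then $\mathcal F$ is a relatively compact subset of $\mathsf{UC}_0(\mathbb R^d)$, and*
$$H(\varepsilon,\mathcal F,\|\cdot\|_\infty)\lesssim\begin{cases}\varepsilon^{-d/s}&\text{if }\beta>s-d/p,\\ \varepsilon^{-(\beta/d+1/p)^{-1}}&\text{if }\beta<s-d/p.\end{cases}$$
2. *If $\mu$ is a Borel measure on $\mathbb R^d$, $1\le r\le\infty$, $\gamma>0$ and $\|\langle x\rangle^{\gamma-\beta}\|_{r,\mu}<\infty$, then*
$$H_{[]}(\varepsilon,\mathcal F,\|\cdot\|_{r,\mu})\lesssim\begin{cases}\varepsilon^{-d/s}&\text{if }\gamma>s-d/p,\\ \varepsilon^{-(\gamma/d+1/p)^{-1}}&\text{if }\gamma<s-d/p.\end{cases}$$

*Proof* After scaling, we may assume that $\mathcal F$ lies in the unit ball. Let $\gamma>0$, $\gamma\ne\sigma$, and put $\alpha=\min(s,\gamma+d/p)/d$. Both parts will follow from
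$$H\big(\varepsilon,\mathcal F,\|(\cdot)\langle x\rangle^{\beta-\gamma}\|_\infty\big)\lesssim\varepsilon^{-1/\alpha}, \tag{2}$$
which we prove with the centers of the balls in $\mathcal F$.

*Adding the frequency bands.* For $k\ge0$, let $\varepsilon_k>0$ and $\theta_k\in(0,\gamma]$ be numbers to be chosen below, with $\theta_k$ taking at most two values. Put
$$\delta_k=2^{k(\sigma-\theta_k)}\varepsilon_k .$$
Proposition 1 in the Appendix partitions $\mathcal E_p$ into $N_k$ cells of $\|\cdot\|_{(\theta_k)}$-diameter at most $\delta_k$, where
$$\log N_k\le C\delta_k^{-d/(\theta_k+d/p)}$$
and $C$ depends only on $d$, $p$ and the two values of $\theta_k$.

Call $f,f'\in\mathcal F$ equivalent if, for every $k$, the functions $h_k,h_k'$ associated with them by (1) lie in the same cell of the $k$-th partition. Since $\langle2^kx\rangle\le2^k\langle x\rangle$ and $\theta_k\le\gamma$, equivalent functions satisfy
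$$|f(x)-f'(x)|\langle x\rangle^\beta\le\sum_k2^{-k\sigma}\delta_k\langle2^kx\rangle^{\theta_k}\le\langle x\rangle^\gamma\sum_k\varepsilon_k .$$
If $\sum_k\log N_k<\infty$, then $N_k=1$ for all large $k$, and there are at most $\prod_kN_k$ equivalence classes. Choosing one center in each class gives
$$H\Big(\sum_k\varepsilon_k,\ \mathcal F,\ \|(\cdot)\langle x\rangle^{\beta-\gamma}\|_\infty\Big)\le C\sum_k\delta_k^{-d/(\theta_k+d/p)}, \tag{3}$$
provided both series converge. Now fix $\varepsilon>0$.

*The case $\gamma<\sigma$.* Take $\eta=(\sigma-\gamma)/2$, $\theta_k=\gamma$ and $\varepsilon_k=2^{-\eta k}\varepsilon$. Then $\delta_k=2^{\eta k}\varepsilon$, so the $k$-th term on the right of (3) is $2^{-\eta k/\alpha}\varepsilon^{-1/\alpha}$.

*The case $\gamma>\sigma$.* Fix $\eta>0$ with $2\eta<\min(\sigma,\gamma-\sigma)$, and define the real number $K$ by $2^{-Ks}=\varepsilon$. Take
$$\varepsilon_k=2^{-\eta|k-K|}\varepsilon,\qquad\theta_k=\begin{cases}\sigma+2\eta&\text{if }k\le K,\\ \sigma-2\eta&\text{if }k>K.\end{cases}$$
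Then $(k-K)(\sigma-\theta_k)=2\eta|k-K|$, and hence
$$\delta_k=2^{\eta|k-K|}\,2^{-K(\theta_k+d/p)} .$$
Since $\theta_k+d/p\le2s$ and $2^{Kd}=\varepsilon^{-1/\alpha}$, the $k$-th term on the right of (3) is at most $2^{-\eta d|k-K|/(2s)}\varepsilon^{-1/\alpha}$.

For $a>0$ and every real $K$ we have $\sum_k2^{-a|k-K|}\le2/(1-2^{-a})$. In both cases, therefore, $\sum_k\varepsilon_k\lesssim\varepsilon$ and the right side of (3) is $\lesssim\varepsilon^{-1/\alpha}$. Replacing $\varepsilon$ by a constant multiple proves (2).

*Part 1.* The entropy bounds are (2) with $\gamma=\beta$. Each $f\in\mathcal F$ is a bounded continuous function times $\langle x\rangle^{-\beta}$, so it lies in $\mathsf{UC}_0(\mathbb R^d)$. For any $\beta>0$, including $\beta=\sigma$, apply (2) with some $0<\gamma<\min(\beta,\sigma)$. The norm in (2) then dominates the sup-norm. Thus $\mathcal F$ is totally bounded, and hence relatively compact, in $\mathsf{UC}_0(\mathbb R^d)$.

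*Part 2.* Choose $0<M<\infty$ with $\|\langle x\rangle^{\gamma-\beta}\|_{r,\mu}\le M$. If $f_1,\dots,f_N$ are the centers given by (2) for the radius $\varepsilon/(2M)$, then the brackets
$$\Big[f_i-\frac{\varepsilon}{2M}\langle x\rangle^{\gamma-\beta},\ f_i+\frac{\varepsilon}{2M}\langle x\rangle^{\gamma-\beta}\Big],\qquad i=1,\dots,N, \tag{4}$$
cover $\mathcal F$ and have size at most $\varepsilon$. Moreover, $\log N\lesssim\varepsilon^{-1/\alpha}$. □

The passage from (2) to the brackets (4) is the one used in [17]. The simplification lies in the proof of (2).

*Remark 1* Theorem 1 gives no rate for $\gamma=\sigma$, but (3) still applies. Let $K\ge1$ be defined by $2^{-Ks}=\varepsilon$. Take $\theta_k=\sigma$ and $\varepsilon_k=\varepsilon/K$ for the at most $2K$ indices $k\le K$. For $k>K$ keep the choices of the second case, with $0<2\eta<\sigma$. The entropy in (2) is then $O\big(\varepsilon^{-d/s}(\log(1/\varepsilon))^{1+d/s}\big)$ as $\varepsilon\to0$. We do not claim that this power of the logarithm is optimal. See [8, 14] for the limiting case with Besov target spaces.

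### 3.2 Families of Measures and Subsets of $\mathbb R^d$

The brackets (4) depend on $\mu$ only through $M$. This gives the uniform bounds of [17, Corollary 1 and Corollary 2, Part 1].

**Corollary 1** *Let $p,q,s,\beta$ and $\mathcal F$ be as in Theorem 1, and let $\mathcal F|\Omega$ be the set of restrictions to a non-empty Borel set $\Omega\subseteq\mathbb R^d$. Let $1\le r\le\infty$ and $\gamma>0$, $\gamma\ne s-d/p$. If $\mathfrak M$ is a non-empty family of Borel measures on $\Omega$ with $\sup_{\mu\in\mathfrak M}\|\langle x\rangle^{\gamma-\beta}\|_{r,\mu}<\infty$, then*
$$\sup_{\mu\in\mathfrak M}H_{[]}(\varepsilon,\mathcal F|\Omega,\|\cdot\|_{r,\mu})\lesssim\varepsilon^{-d/\min(s,\gamma+d/p)} .$$

*Proof* Use one $M$ for all $\mu\in\mathfrak M$ and restrict the brackets (4) to $\Omega$. □

## 4 An Application to Empirical Processes

Ossiander's theorem [18] states that a class $\mathcal F\subseteq\mathcal L^2(\mathbb P)$ is $\mathbb P$-Donsker if $\int_0^1H_{[]}(\varepsilon,\mathcal F,\|\cdot\|_{2,\mathbb P})^{1/2}\,d\varepsilon<\infty$. It yields the following case of [17, Corollary 5].

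**Corollary 2** *Let $p,q,s,\beta$ and $\mathcal F$ be as in Theorem 1, and let $\mathbb P$ be a Borel probability measure on $\mathbb R^d$. If some $\gamma>0$ satisfies $\|\langle x\rangle^{\gamma-\beta}\|_{2,\mathbb P}<\infty$ and $\min(s,\gamma+d/p)>d/2$, then $\mathcal F$ is $\mathbb P$-Donsker.*

*Proof* A small decrease of $\gamma$ preserves the hypotheses, so we may assume $\gamma\ne\sigma$. Each $f\in\mathcal F$ is bounded in absolute value by a multiple of $\langle x\rangle^{-\beta}\in\mathcal L^2(\mathbb P)$. By Theorem 1 the integrand is $\lesssim\varepsilon^{-1/(2\alpha)}$ with $\alpha>1/2$, so the integral converges. □

## Appendix

We prove the estimate for one frequency band, followed by the two lemmas on which it rests. The index $m$ ranges over $\mathbb Z^d$.

**Proposition 1** *Let $1\le p\le\infty$ and $\theta>0$. There is a constant $C=C(d,p,\theta)$ such that, for every $\delta>0$, the set $\mathcal E_p$ can be partitioned into at most $\exp\big(C\delta^{-d/(\theta+d/p)}\big)$ cells of $\|\cdot\|_{(\theta)}$-diameter at most $\delta$.*

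*Proof* Let $B$ be the constant of Lemma 1 and put $\rho=\delta/(2B)$. For $h\in\mathcal E_p$, let $n_m$ be the integer obtained by rounding $h(m)/(\rho\langle m\rangle^\theta)$ toward zero. Partition $\mathcal E_p$ according to the sequence $n=(n_m)$.

If $h$ and $h'$ lie in the same cell, then $|h(m)-h'(m)|\le2\rho\langle m\rangle^\theta$ for all $m$. Lemma 1(ii) gives $\|h-h'\|_{(\theta)}\le2B\rho=\delta$.

Since $\rho\langle m\rangle^\theta|n_m|\le|h(m)|$, Lemma 1(i) gives $\|(\langle m\rangle^\theta n_m)\|_{\ell^p}\le B/\rho=2B^2/\delta$. Lemma 2, applied with $L^{\theta+d/p}=2B^2/\delta$, now bounds the number of cells. □

**Lemma 1** (Sampling) *Let $1\le p\le\infty$ and $\theta>0$. There is a constant $B=B(d,\theta)>0$ such that, for all $h,h'\in\mathcal E_p$,*

(i) $\|(h(m))\|_{\ell^p}\le B$;

(ii) $\|h-h'\|_{(\theta)}\le B\sup_m|h(m)-h'(m)|\langle m\rangle^{-\theta}$.

*Proof* Fix a Schwartz function $\psi$ with $\hat\psi=1$ for $\|\xi\|\le2$ and $\hat\psi=0$ for $\|\xi\|\ge3$. Put
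$$B=\sup_{x\in\mathbb R^d}\sum_m(1+\|x-m\|)^\theta|\psi(x-m)|<\infty .$$
Integrating over the unit cube shows that $\|\psi\|_1\le B$. Since $\hat\psi=1$ near the spectrum of $h$, we have $h=h*\psi$. In particular, $h$ is smooth, and it is bounded together with all its derivatives.

For $p=\infty$, (i) follows from $h=h*\psi$. For $p<\infty$, Hölder's inequality gives
$$|h(m)|^p\le B^{p-1}\int|h(y)|^p|\psi(m-y)|\,dy,$$
and summing over $m$ gives (i).

For fixed $x$, the function $u(y)=h(y)\psi(x-y)$ is a Schwartz function with spectrum in $\{\|\xi\|\le3/2+3\}$. Since $9/2<2\pi$, only the term $l=0$ survives in Poisson's formula $\sum_mu(m)=\sum_{l\in\mathbb Z^d}\hat u(2\pi l)$. Hence
$$\sum_mh(m)\psi(x-m)=\int h(y)\psi(x-y)\,dy=h(x).$$
Subtract the same identity for $h'$ and use $\langle m\rangle\le\langle x\rangle+\|x-m\|\le\langle x\rangle(1+\|x-m\|)$. This gives (ii). □

**Lemma 2** (Counting) *Let $1\le p\le\infty$, $\theta>0$ and $L>0$. The set $A$ of integer sequences $n=(n_m)$ with $\|(\langle m\rangle^\theta n_m)\|_{\ell^p}\le L^{\theta+d/p}$ satisfies $\log\#A\le CL^d$, where $C$ depends only on $d$ and $\theta$.*

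*Proof* Put $w_m=(\langle m\rangle/L)^\theta$, so that the condition reads $\|(w_mn_m)\|_{\ell^p}\le L^{d/p}$. Every $n\in A$ vanishes outside the finite set $S=\{m:w_m\le L^{d/p}\}$ and satisfies
$$\sum_{m\in S}(w_m|n_m|-1)_+\le L^d .$$
For $p<\infty$ this follows from $(t-1)_+\le t^p$ for $t\ge0$, and for $p=\infty$ every summand is zero. Consequently,
$$\#A\le e^{L^d}\sum_{n\in\mathbb Z^S}\ \prod_{m\in S}e^{-(w_m|n_m|-1)_+}\le e^{L^d}\prod_{m\in S}Z(w_m),$$
where
$$Z(w)=1+2\sum_{j\ge1}e^{1-wj}=1+\frac{2e}{e^w-1}.$$

The function $\log Z$ is positive and decreasing. For $x\in m+[0,1)^d$ we have $\|x\|\le\|m\|+\sqrt d\le c\langle m\rangle$ with $c=\sqrt{1+d}$. Therefore
$$\sum_m\log Z(w_m)\le\int_{\mathbb R^d}\log Z\Big(\Big(\frac{\|x\|}{cL}\Big)^\theta\Big)\,dx=(cL)^d\int_{\mathbb R^d}\log Z(\|x\|^\theta)\,dx .$$
The last integral is finite. Near the origin use $\log Z(w)\le\log(1+2e/w)$, and at infinity use $\log Z(w)\le2e/(e^w-1)$. □
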